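# Minimax two-sample testing of sparse differences with Gaussian covariates of unknown covariance

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine, up to constant factors, how small a difference between two high dimensional models can be detected when it involves $s$ of $p$ parameters, $\sqrt p\le s\le p$, and the correlation between variables is unknown. Each group has $n$ observations. The covariates are Gaussian, with a common covariance matrix whose $s$-sparse eigenvalues are bounded above and below. Put $S=s\log(ep/s)$ and
$$\rho=\min\Big\{s^{1/2}p^{1/4},\ \sqrt p+\frac{p\sqrt S}{\max(n,S)}\Big\}.$$
Whenever $\rho\le n$, the minimax squared separation is of order $\rho/n$, both for a sparse discriminant direction and for a sparse difference of regression coefficients. In regression the noise level is unknown and separation is measured relative to the variance of the response. If $n$ exceeds both a constant multiple of $S$ and $p^{3/4}\log^{1/2}(ep/s)$, the same rate holds over all positive definite covariance matrices. A sparse difference of means has a different rate, which we also determine. The optimal test uses sparsity to learn a metric from the covariates alone. That step requires a search over supports.

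**Keywords:** Data splitting; Differential regression; High dimensional two-sample testing; Minimax separation; Sparse eigenvalues; Unknown covariance

## 1. Introduction

We study the power that can be achieved when comparing two high dimensional models. Given $n$ observations from each of two groups, with parameters $\theta^{(1)}$ and $\theta^{(2)}$, the problem is to test
$$H_0:\theta^{(1)}=\theta^{(2)}\quad\text{against}\quad H_A:\theta^{(1)}\ne\theta^{(2)}.$$
Städler and Mukherjee (2017) proposed a general solution for models in which sparse estimation is feasible. They select variables on one half of the data and compare restricted likelihoods on the other. Their theory concerns the level of the test, and they left open the question of how sparsity is best used for testing.

We answer this question for Gaussian regression and mean models, under a standard condition for sparse estimation. This is the sparse Riesz condition (Zhang and Huang, 2008) on the covariance matrix $\Sigma$ of the $p$ variables:
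$$\kappa^{-1}|u|^2\le u^T\Sigma u\le\kappa|u|^2\quad\text{for every } u \text{ with at most } s \text{ non-zero entries}. \tag{1}$$
Condition (1) allows many weak correlations to accumulate into large eigenvalues, as happens when the variables share many latent factors.

For independent variables the squared separation needed is of order $s\log(p)/n$ when $s$ is well below $\sqrt p$, and $\sqrt p/n$ when $s\ge\sqrt p$. The first rate is known to survive unknown correlation. We show that the second does not, and we find the rate that replaces it. Table 1 gives the answer without logarithmic factors, and Theorem 1 gives it up to constants.

**Table 1.** Minimax squared separation under condition (1), for $s\ge\sqrt p$ and a sparse coefficient difference or discriminant direction (logarithms omitted; valid when the entry is at most 1)

| Range of $\max(n,s)$ | Squared separation |
|---|---|
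| below $p^{3/4}$ | $s^{1/2}p^{1/4}/n$ |
| from $p^{3/4}$ to $\sqrt{ps}$ | $p\sqrt s/\{n\max(n,s)\}$ |
| above $\sqrt{ps}$ | $\sqrt p/n$ |

Thus the rate for independent variables is recovered with about $\sqrt{ps}$ observations, which can be far too few to estimate $\Sigma$. The result rests on two ideas.

(a) *Screening for a metric.* The covariates alone reveal which sparse alternatives a given quadratic statistic would detect. We set these aside and fit a new quadratic statistic, of smaller variance, to the remaining alternatives. A few rounds give the optimal rate, with no assumption on the eigenvalues of $\Sigma$.

(b) *A signal orthogonal to the latent factors.* For the lower bound we add factors that inflate the variance of quadratic statistics, and place the sparse signal where the factors do not amplify it. This leaves a trace of the signal in the covariates. The middle row of Table 1 is the point at which that trace becomes detectable.

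Detection in sparse regression with independent or weakly correlated covariates was studied by Ingster et al. (2010), Arias-Castro et al. (2011) and Carpentier et al. (2022). For unknown covariance, Verzelen (2012) and, with two samples, Charbonnier et al. (2015) obtained guarantees of order $s\log(p)/n$. The quadratic tests of Chen and Qin (2010) and Zhong and Chen (2011) have noise proportional to the Frobenius norm of $\Sigma$, which under condition (1) can be about $p/\sqrt s$. The two-sample tests of Gao and Wang (2022) require $p$ to be smaller than the total sample size. Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that an unrestricted unknown covariance can prevent inference on dense signals, and Xie and Huang (2026) considered single linear functionals. To our knowledge, the minimax rate under condition (1) was not known for $s\ge\sqrt p$, even for one sample. As an example, take $s=p^{0.7}$ and $n=p^{0.85}$. Up to logarithms, the sparse and quadratic guarantees just mentioned are $p^{0.7}/n$ and $p^{0.65}/n$, whereas the optimal rate is $p^{0.5}/n$.

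Several ingredients have earlier sources. The quantity $s^{1/2}p^{1/4}$, with a fourth-moment test and a variance-matching lower bound, appears in Carpentier and Verzelen (2019) for a sequence model with unknown noise level. Efron (2007) observed that correlation can imitate a change of noise level. Higher order $U$-statistics were studied by He et al. (2021), and ridge-regularized quadratic tests by Chen et al. (2011). Alternating elimination with optimal design is familiar from linear bandits (Lattimore and Szepesvári, 2020). Our lower bound also draws on masking constructions for multinomials (Chan et al., 2014) and on second-moment calculations for sparse principal components (Berthet and Rigollet, 2013).

## 2. Methodology

### 2.1. Preliminaries

A vector is $s$-sparse if it has at most $s$ non-zero entries. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $l_1$-norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\preceq$ for the positive semidefinite order and $a\vee b=\max(a,b)$. Throughout,
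$$\sqrt p\le s\le p,\qquad n\ge\sqrt p,\qquad S=s\log(ep/s),$$
so $s\le S\le p$. We take $n$ to be a multiple of 4, which affects only constants.

Groups $r=1,2$ are independent, and each consists of $n$ independent and identically distributed (IID) observations. The positive definite matrix $\Sigma$ is common to the groups, and all parameters are unknown. We consider three problems, each with a squared separation $\Delta^2$.

(a) *Problem R (regression).* Here $X^{(r)}\sim N(0,\Sigma)$ and $Y^{(r)}=X^{(r)T}\beta^{(r)}+\sigma_r e^{(r)}$, with independent standard normal errors. Under $H_0$, $(\beta^{(1)},\sigma_1)=(\beta^{(2)},\sigma_2)$. Under $H_A$, $\beta^{(1)}-\beta^{(2)}$ is $s$-sparse and
$$\Delta^2=\frac{(\beta^{(1)}-\beta^{(2)})^T\Sigma(\beta^{(1)}-\beta^{(2)})}{\operatorname{var}(Y^{(1)})+\operatorname{var}(Y^{(2)})}.$$
The vectors $\beta^{(r)}$ themselves may be dense. For bounded signal-to-noise ratios, the denominator is of order $\sigma_1^2+\sigma_2^2$.

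(b) *Problem D (discriminant direction).* Here $X^{(r)}\sim N(\mu^{(r)},\Sigma)$ and $H_0$ is $\mu^{(1)}=\mu^{(2)}$. Under $H_A$, $\theta=\Sigma^{-1}(\mu^{(1)}-\mu^{(2)})$ is $s$-sparse, and $\Delta^2=\theta^T\Sigma\theta$ is the squared Mahalanobis distance.

(c) *Problem M (means).* The model and null hypothesis are as in (b), but now $\mu^{(1)}-\mu^{(2)}$ is $s$-sparse and $\Delta^2=|\mu^{(1)}-\mu^{(2)}|^2$.

### 2.2. The procedure in outline

(a) *Data splitting.* The first half of the data gives $m=n/2$ IID vectors $U_i\sim N(0,\Sigma)$. The second half gives $m$ IID contrasts $Z_i$, independent of the $U_i$. Under $H_0$ the contrasts are symmetric about 0. Their covariance $\Gamma$ satisfies $\Gamma\preceq2\Sigma$, and under $H_A$ their mean $\mu$ satisfies
$$\begin{aligned}&\mu=\Sigma\theta,\quad \theta\ s\text{-sparse},\quad \theta^T\Sigma\theta=\Delta^2&&\text{(problems R and D)},\\&\mu\ s\text{-sparse},\quad|\mu|^2=\Delta^2&&\text{(problem M)}.\end{aligned}\tag{2}$$
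Section 4 gives these constructions.

(b) *Screening.* The $U_i$ are used to build a short list of positive semidefinite matrices $W$.

(c) *$p$-value calculation.* The $Z_i$ are used to compute a quadratic statistic for each $W$, and one statistic of order 4. Each is calibrated by sign changes.

### 2.3. Screening

Divide the $U_i$ into disjoint batches. The first two have size $\lfloor n/8\rfloor$ and uncentred sample covariance matrices $\hat\Sigma_a$ and $\hat\Sigma_b$. The list always contains
$$W_{\rm ridge}=(I+\hat\Sigma_b)^{-1}.$$
If $n\ge C_0S$, it also contains the output of Algorithm 1. Here $C_0$, and $L$ below, are sufficiently large numerical constants. The algorithm uses two matrix operations.

First, for a non-empty compact set $K\subset\mathbb R^p$, let $\pi$ be a $D$-optimal design on $K$, computed within its span, and put $\mathcal E(K)=p\int uu^T\pi(du)$. Put $\mathcal E(\emptyset)=0$. The equivalence theorem of Kiefer and Wolfowitz (1960) gives
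$$uu^T\preceq\mathcal E(K)\quad\text{for all }u\in K. \tag{3}$$
We use only this and the fact that $\pi$ is a probability measure on $K$.

Second, the parallel sum $A:B$ of positive semidefinite matrices (Anderson and Duffin, 1969) is defined by
$$v^T(A:B)v=\min_{v_1+v_2=v}(v_1^TAv_1+v_2^TBv_2).$$
Clearly $A:B\preceq A$ and $A:B\preceq B$. By the Cauchy–Schwarz inequality,
$$uu^T\preceq aA\ \text{ and }\ uu^T\preceq bB\quad\Longrightarrow\quad uu^T\preceq(a+b)(A:B). \tag{4}$$

Define
$$\rho_1=\sqrt p+\frac{p\sqrt S}{n},\qquad \xi=\frac{e\min(n,p)}{S},\qquad J=\lceil\log_2\log\xi\rceil,$$
and, for $t=0,\dots,J$,
$$\omega_t=2^{t-J-1},\qquad N_t=L\,\omega_t^{-2}\,\xi^{2^{-t-1}}\rho_1,\qquad \eta_t=\frac{\omega_tN_t^2}{8p}.$$

**Algorithm 1: screening for a metric**

*Step 1:* set $K_0=\{u: u\text{ is }s\text{-sparse},\ u^T\hat\Sigma_au=1\}$ and $W_0=\{\mathcal E(K_0)^{-1}+\hat\Sigma_b\}^{-1}$.

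*Step 2:* for $t=1,\dots,J$, take two new batches of size $m_t=\lfloor\omega_tn/8\rfloor$, with sample covariance matrices $\hat\Sigma_t'$ and $\hat\Sigma_t''$, and set
$$K_t=\{u\in K_0: u^T\hat\Sigma'_tW_{t-1}\hat\Sigma''_tu\le3\eta_t\},\qquad W_t=W_{t-1}:\{\mathcal E(K_t)/\omega_t\}.$$

*Output:* $W_0,\dots,W_J$.

Almost surely $K_0$ is compact and spans $\mathbb R^p$. Since $\sum_t\omega_t<1$, the batches use at most $n/2$ vectors.

### 2.4. Constructing the test statistics

The statistics are
$$T_W=\sum_{i<i'}Z_i^TWZ_{i'},\qquad T_4=\sum_{i_1<i_2<i_3<i_4}\ \sum_{j=1}^pZ_{i_1j}Z_{i_2j}Z_{i_3j}Z_{i_4j}.$$
The noise in $T_W$ is governed by
$$\|W\|_\Sigma=\|\Sigma^{1/2}W\Sigma^{1/2}\|_F=\{\operatorname{tr}(W\Sigma W\Sigma)\}^{1/2}.$$
Note that $\operatorname{tr}(A\Sigma B\Sigma)$ is increasing in each of the positive semidefinite matrices $A$ and $B$. The noise in $T_4$ involves fourth powers of the correlations, so weak correlations affect it much less.

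### 2.5. Computation of p-values

For each statistic, the $p$-value is the proportion of the $2^m$ data sets $(\pm Z_1,\dots,\pm Z_m)$ on which the statistic is at least its observed value. Denote these $p$-values by $P_W$ and $P_4$. We reject $H_0$ when
$$P_{\rm agg}=3\min\Big\{P_4,\ P_{W_{\rm ridge}},\ \min_{0\le t\le J}P_{W_t}/\omega_t\Big\}\le\alpha, \tag{5}$$
omitting the last term if $n<C_0S$. Under $H_0$, each $p$-value is valid conditionally on the first half of the data, by symmetry. By Bonferroni's inequality, test (5) has level $\alpha$ for every $\Sigma$.

## 3. Theory

### 3.1. Set-up and main results

Fix $\alpha\in(0,\frac12)$ and $\kappa>1$. Given a class of covariance matrices, the minimax separation $\varepsilon_*$ is the infimum of those $\varepsilon$ for which some test has, uniformly over the class, level $\alpha$ and power at least $1-\alpha$ whenever $\Delta\ge\varepsilon$.

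Positive constants $c$, $C$ and $p_0$ depend at most on $\alpha$ and $\kappa$, and may change between occurrences. We assume that $p\ge p_0$. Terms $o(1)$ tend to 0 as $p\to\infty$, uniformly in the other quantities.

**Theorem 1.** *Let $\sqrt p\le s\le p$ and $n\ge\sqrt p$, and let $\Sigma$ range over the positive definite matrices satisfying condition (1). Then*
$$c\min(1,\rho/n)\le\varepsilon_*^2\le C\rho/n,$$
*where*
$$\rho=\min\Big\{s^{1/2}p^{1/4},\ \sqrt p+\frac{p\sqrt S}{n\vee S}\Big\}\quad\text{in problems R and D},$$
$$\rho=\min\Big\{s^{1/2}p^{1/4},\ \sqrt p+\frac{p}{\sqrt{n\vee S}}\Big\}\quad\text{in problem M}.$$
*Test (5) attains the upper bound.*

**Theorem 2.** *Let $\sqrt p\le s\le p$ and $n\ge C_0S$, and let $\Sigma$ range over all positive definite matrices. In problems R and D,*
$$\varepsilon_*^2\le C\Big(\frac{\sqrt p}{n}+\frac{p\sqrt S}{n^2}\Big),$$
*and test (5) attains this bound. If also $n\ge p^{3/4}\log^{1/2}(ep/s)$, the reverse inequality holds with $c$ in place of $C$. The constants depend only on $\alpha$.*

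Two consequences deserve mention. First, under condition (1), the sample size needed to detect a small fixed separation is of order
$$\min(s^{1/2}p^{1/4},\,p/\sqrt S)\le p^{5/8}.$$
This is $o(s)$ when $s/\sqrt p\to\infty$, so testing is possible well before sparse estimation is. Second, a sparse natural parameter is more useful than a sparse mean. For $s=p^{0.7}$, problem D reaches the rate $\sqrt p/n$ at about $p^{0.85}$ observations, whereas problem M needs order $p$.

The upper bounds are proved in Section 3.2. The lower bounds follow from Section 3.3 and are completed in Section 4.3.

### 3.2. Power of the procedure

We need three lemmas on covariance matrices, which are proved in Appendix A. Sample covariance matrices are formed from IID $N(0,\Sigma)$ vectors.

**Lemma 1.** *Let $\hat\Sigma$ be based on $k\ge C$ vectors, let $B$ be a fixed positive definite matrix with $\operatorname{tr}(B\Sigma)\le b$, and put $W=(B^{-1}+\hat\Sigma)^{-1}$. With probability at least $1-e^{-ck}$,*
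$$\|\Sigma^{1/2}W\Sigma^{1/2}\|\le C(1+b/k),\qquad\|W\|_\Sigma^2\le Cb(1+b/k).$$

**Lemma 2.** *Let $\hat\Sigma'$ and $\hat\Sigma''$ be independent, each based on $k\ge CS$ vectors. Let $W\succeq0$ be fixed, with $\|W\|_\Sigma\le N$ and $\|\Sigma^{1/2}W\Sigma^{1/2}\|\le\Lambda$. With probability at least $1-Ce^{-S}$, all $s$-sparse $u$ satisfy*
$$|u^T\hat\Sigma'W\hat\Sigma''u-u^T\Sigma W\Sigma u|\le\tfrac12u^T\Sigma W\Sigma u+C\,\frac{N\sqrt S+\Lambda S}{k}\,u^T\Sigma u.$$

The constants in Lemmas 1 and 2 are numerical.

**Lemma 3.** *If $s\ge\sqrt p$ and condition (1) holds, then $\|\Sigma\|_F\le Cp/\sqrt S$.*

We also use a simple criterion for power. Let $T$ be one of the statistics of Section 2.4, viewed as a sum over pairs or quadruples of observations, and let $V$ be the sum of the squares of its terms. Under random sign changes, $T$ has mean 0 and variance $V$. Its $p$-value $P$ is therefore at most $V/T^2$ when $T>0$. If $\mathbb ET>0$, the inequalities of Chebyshev and Markov give
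$$\mathbb P(P>a)\le\frac{4\operatorname{var}(T)}{(\mathbb ET)^2}+\frac{4\,\mathbb EV}{a(\mathbb ET)^2}. \tag{6}$$

For $T_W$ with $W$ fixed, put $g=\mu^TW\mu$. Then $\mathbb ET_W=\binom m2g$ and $\mathbb EV\le\binom m2(2\|W\|_\Sigma+g)^2$. Moreover,
$$\frac{\operatorname{var}(T_W)}{\binom m2^2}=\frac{4\mu^TW\Gamma W\mu}{m}+\frac{\operatorname{tr}(W\Gamma W\Gamma)}{\binom m2}\le\frac{8g\|W\|_\Sigma}{m}+\frac{4\|W\|_\Sigma^2}{\binom m2}.$$
Hence, for $0<a\le1$ and $g>0$,
$$n\mu^TW\mu\ge Ca^{-1/2}\|W\|_\Sigma\ \text{ and }\ n\ge Ca^{-1/2}\quad\Longrightarrow\quad\mathbb P(P_W>a)\le\alpha/2. \tag{7}$$

Finally, under condition (1) there is in each problem a set $A$ of $s$ coordinates with
$$|\mu_A|^2\ge\Delta^2/\kappa. \tag{8}$$
This is immediate in problem M. In the other two problems take $A$ to contain the support of $\theta$, and use $|\mu_A||\theta|\ge\mu^T\theta=\Delta^2$ and $|\theta|^2\le\kappa\Delta^2$.

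**Proposition 1.** *In all three problems, if condition (1) holds and $n\Delta^2\ge Cs^{1/2}p^{1/4}$, test (5) has power at least $1-\alpha$.*

*Proof.* Let $\Gamma^{\circ k}$ denote the entrywise $k$th power of $\Gamma$. We claim that, for $k=1,\dots,4$ and all $v$,
$$v^T\Gamma^{\circ k}v\le C(|v|^2+s^{-k/2}|v|_1^2). \tag{9}$$
For $k=1$, split $v$ into blocks of $s$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $|v|+|v|_1/\sqrt s$. Since $\Gamma\preceq2\Sigma$, the claim follows from condition (1) and the triangle inequality.

For $k\ge2$, note that $|(\Gamma u)_j|\le(\Gamma_{jj}u^T\Gamma u)^{1/2}\le2\kappa$ for every $s$-sparse unit vector $u$. Thus any $s$ entries of a row have sum of squares at most $4\kappa^2$. Fewer than $s$ entries of a row exceed $2\kappa/\sqrt s$ in magnitude, and their absolute $k$th powers sum to at most $(2\kappa)^k$. These entries contribute at most $(2\kappa)^k|v|^2$ to the quadratic form. The others contribute at most $(2\kappa)^ks^{-k/2}|v|_1^2$. This proves inequality (9).

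Put $\nu=\sqrt m\,\mu$ and $M=\sum_j\nu_j^4$, and take powers of vectors entrywise. By inequality (8), $M\ge m^2\Delta^4/(\kappa^2s)$, so $M/\sqrt p$ is as large as we wish if $C$ is large. We have $\mathbb ET_4=\binom m4M/m^2$, and the Hoeffding decomposition gives
$$\frac{\operatorname{var}(T_4)}{\binom m4^2}=\sum_{k=1}^4\frac{\binom4k^2}{\binom mk}(\mu^{4-k})^T\Gamma^{\circ k}\mu^{4-k}\le\frac C{m^4}\sum_{k=1}^4(\nu^{4-k})^T\Gamma^{\circ k}\nu^{4-k}.$$
Hölder's inequality and $s\ge\sqrt p$ give
$$s^{-k/2}|\nu^{4-k}|_1^2\le M^{2-k/2}(p/s)^{k/2}\le M^{2-k/2}p^{k/4}.$$
For $k=1,2,3,4$, the quantity $|\nu^{4-k}|^2$ is at most $M^{3/2}$, $M$, $\sqrt{pM}$ and $p$ respectively, so it obeys the same final bound. Therefore
$$\frac{\operatorname{var}(T_4)}{(\mathbb ET_4)^2}\le C\sum_{k=1}^4(\sqrt p/M)^{k/2}.$$
Inequality (9) with $k=4$ also gives $\sum_{j,l}\Gamma_{jl}^4\le Cp$. Since $\mathbb EV=\binom m4\sum_{j,l}(\Gamma_{jl}+\mu_j\mu_l)^4$, we obtain $\mathbb EV/(\mathbb ET_4)^2\le C(p/M^2+m^{-4})$. Now apply inequality (6) with $a=\alpha/3$. ∎

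**Proposition 2.** *In all three problems, if condition (1) holds and $n\Delta^2\ge C\{\sqrt p+p/\sqrt{n\vee S}\}$, test (5) has power at least $1-\alpha$.*

*Proof.* Let $W=W_{\rm ridge}$. Since $W\preceq I$, Lemma 3 gives $\|W\|_\Sigma\le Cp/\sqrt S$. Lemma 1, with $B=I$ and $b=\kappa p$, gives $\|W\|_\Sigma\le C(\sqrt p+p/\sqrt n)$ with probability $1-o(1)$.

Let $u=\mu_A/|\mu_A|$, extended by zeros, with $A$ as in inequality (8). With probability $1-o(1)$ we have $u^T\hat\Sigma_bu\le2\kappa$, and then
$$\mu^TW\mu\ge\frac{(u^T\mu)^2}{u^TW^{-1}u}\ge\frac{\Delta^2}{\kappa(1+2\kappa)}.$$
Apply criterion (7) conditionally on the first half of the data, with $a=\alpha/3$. ∎

**Proposition 3.** *In problems R and D, let $\Sigma$ be any positive definite matrix. If $n\ge C_0S$ and $n\Delta^2\ge C\rho_1$, test (5) has power at least $1-\alpha$.*

*Proof.* We first bound the noise of every $W_t$, and then show that one of them carries enough signal.

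*Initialization.* By inequality (15) in Appendix A, with probability $1-o(1)$ both $u^T\hat\Sigma_au$ and $u^T\hat\Sigma_bu$ lie between $\frac12u^T\Sigma u$ and $\frac32u^T\Sigma u$ for all $s$-sparse $u$. Together with property (3), this gives
$$\tfrac23\le u^T\Sigma u\le2,\qquad u^TW_0^{-1}u\le1+3=4\qquad(u\in K_0). \tag{10}$$
In particular $\operatorname{tr}\{\mathcal E(K_0)\Sigma\}\le2p$. By Lemma 1, with probability $1-o(1)$,
$$\|\Sigma^{1/2}W_0\Sigma^{1/2}\|\le\Lambda:=C(1+p/n),\qquad\|W_0\|_\Sigma\le C(\sqrt p+p/\sqrt n)\le N_0,$$
where the last inequality holds for large $L$. Since the $W_t$ decrease, the bound $\Lambda$ applies to all of them. Also $\Lambda\sqrt S\le C\rho_1$, because $S\le p$.

*The noise.* We show by induction that $\|W_t\|_\Sigma\le N_t$. The definitions give
$$\eta_t=\frac{L\rho_1N_{t-1}}{32p\,\omega_t}\qquad(1\le t\le J). \tag{11}$$
They also give $\omega_t\ge1/\{4\log(en/S)\}$, so $m_t/S$ is large when $C_0$ is large.

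Suppose that $\|W_{t-1}\|_\Sigma\le N_{t-1}$, and write $\gamma_t(u)=u^T\Sigma W_{t-1}\Sigma u$. Apply Lemma 2 conditionally on the earlier batches. On $K_0$, its additive error is at most
$$C\frac{(N_{t-1}+\Lambda\sqrt S)\sqrt S}{m_t}\le C\frac{N_{t-1}\sqrt S}{\omega_tn}\le\eta_t.$$
Here we used $\rho_1\le N_{t-1}$, then equation (11) and $\rho_1/p\ge\sqrt S/n$, with $L$ large. Outside an event of probability $Ce^{-S}$ we therefore have
$$|u^T\hat\Sigma_t'W_{t-1}\hat\Sigma_t''u-\gamma_t(u)|\le\tfrac12\gamma_t(u)+\eta_t\qquad(u\in K_0).$$
It follows that
$$\{u\in K_0:\gamma_t(u)\le\eta_t\}\subset K_t\subset\{u\in K_0:\gamma_t(u)\le8\eta_t\}. \tag{12}$$
Using both $W_t\preceq W_{t-1}$ and $W_t\preceq\mathcal E(K_t)/\omega_t$, we obtain
$$\|W_t\|_\Sigma^2\le\omega_t^{-1}\operatorname{tr}\{\mathcal E(K_t)\Sigma W_{t-1}\Sigma\}\le8p\eta_t/\omega_t=N_t^2.$$
This completes the induction. The total exceptional probability is $o(1)$, since $J\le1+\log_2\log(ep)$ and $S\ge\sqrt p$.

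*The signal.* Condition on first-half data for which all these bounds hold. Write $\theta=\lambda u$ with $u\in K_0$. By inequality (10), $\lambda^2\ge\Delta^2/2$. There are two cases.

Suppose that $\gamma_t(u)>\eta_t$ for some $t\ge1$. Equation (11) and $\rho_1^2\ge p$ give
$$n\mu^TW_{t-1}\mu=n\lambda^2\gamma_t(u)\ge\frac{n\Delta^2}{\rho_1}\cdot\frac{LN_{t-1}}{128\,\omega_{t-1}}.$$
Criterion (7) then applies to $W_{t-1}$, with $a=\alpha\omega_{t-1}/3$.

Otherwise $u\in K_t$ for every $t$, by inclusion (12). We have $uu^T\preceq4W_0$ by inequality (10). Properties (3) and (4) then give $uu^T\preceq(4+\sum_{t\ge1}\omega_t)W_J\preceq5W_J$. Hence
$$\mu^TW_J\mu\ge(u^T\mu)^2/5=\Delta^2\,u^T\Sigma u/5\ge2\Delta^2/15.$$
Since $\|W_J\|_\Sigma\le N_J\le7L\rho_1$, criterion (7) applies to $W_J$, with $a=\alpha/6$.

In both cases the requirement $n\ge Ca^{-1/2}$ follows from the lower bound on $\omega_t$. ∎

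Proposition 3 is the upper bound of Theorem 2. For $n<C_0S$, the threshold in Proposition 2 is at most a constant times $\sqrt p+p\sqrt S/(n\vee S)$. Propositions 1–3 therefore give all the upper bounds of Theorem 1.

### 3.3. Least favourable covariance matrices

Let $u$ be uniform on the unit vectors having $s$ entries equal to $\pm s^{-1/2}$. Let $B$ be an independent $p\times d$ matrix of IID standard normal variables. With $\Pi=I-uu^T$, put
$$\Sigma_0=\tfrac12(I+BB^T/d),\qquad\Sigma_u=\tfrac12(I+uu^T+\Pi BB^T\Pi/d). \tag{13}$$
Both describe $d$ latent factors. In the second, $\Sigma_uu=u$, so the factors do not amplify a signal in direction $u$.

If $v$ is $s$-sparse, then $\Pi v$ is $2s$-sparse, and
$$v^T(\Sigma_u-I)v=\tfrac12(\Pi v)^T(BB^T/d-I)\Pi v.$$
Fix $\delta>0$. By inequality (15), if $d/S$ is sufficiently large, then with probability $1-o(1)$ the $s$-sparse eigenvalues of both matrices lie within $\delta$ of 1.

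For fixed $a\in\mathbb R^{2n}$, define three distributions of a $2n\times p$ matrix $\mathbf X$. Given $(u,B)$ the rows are independent, and we then average over $(u,B)$:

(a) under $\mathbb Q_0$, row $i$ is $N(0,\Sigma_0)$;

(b) under $\mathbb Q_1$, row $i$ is $N(a_iu,\Sigma_u)$;

(c) under $\mathbb Q_2$, row $i$ is $N(a_iu,\Sigma_0)$.

Write TV for total variation distance. The next proposition is proved in Appendix B.

**Proposition 4.** *For every $\delta>0$ there are $c_\delta,C_\delta>0$ such that the following hold for all sufficiently large $p$. In (i) and (ii), assume that*
$$|a|^2\le c_\delta\min(s^{1/2}p^{1/4},\ p/\sqrt d). \tag{14}$$

*(i) If $d\ge C_\delta(n\vee S)^2/S$, then $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\delta$.*

*(ii) If $d\ge C_\delta(n\vee S)$, then $\mathrm{TV}(\mathbb Q_0,\mathbb Q_2)\le\delta$.*

*(iii) If $\Sigma_0$ and $\Sigma_u$ are both replaced by $I$ and $|a|^2\le c_\delta\sqrt p$, then $\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\delta$.*

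## 4. Examples: differential regression and differential expression

For each model we construct the vectors of Section 2.2 and embed the distributions of Section 3.3. Let $\iota_i=1$ for observations in group 1 and $\iota_i=-1$ for those in group 2.

### 4.1. Differential regression

Take the $U_i$ to be the first-half covariates of group 1. Pair the second-half observations across the groups. With $v_r=\operatorname{var}(Y^{(r)})$, set
$$Z=(Y^{(1)}X^{(1)}-Y^{(2)}X^{(2)})/\sqrt{v_1+v_2}.$$
The normalization does not affect the $p$-values, so it need not be known. Under $H_0$, $Z$ is symmetric. Equation (2) holds with $\theta=(\beta^{(1)}-\beta^{(2)})/\sqrt{v_1+v_2}$. Finally,
$$\operatorname{cov}(Y^{(r)}X^{(r)})=v_r\Sigma+\Sigma\beta^{(r)}\beta^{(r)T}\Sigma\preceq2v_r\Sigma,$$
so $\Gamma\preceq2\Sigma$.

For the lower bound, let $\varepsilon\le1$ and let all responses be IID standard normal. Under $H_0$, draw the covariates independently from $N(0,\Sigma_0)$. Under $H_A$, draw
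$$X_i\mid Y_i\sim N(\varepsilon\iota_iY_iu,\ \Sigma_u).$$
Because $\Sigma_uu=u$, this is an instance of problem R with
$$\Sigma=\Sigma_u+\varepsilon^2uu^T,\qquad\beta^{(1)}=-\beta^{(2)}=\frac{\varepsilon u}{1+\varepsilon^2},\qquad\Delta^2=\frac{2\varepsilon^2}{1+\varepsilon^2}\ge\varepsilon^2.$$
Given the responses, the two mixtures are $\mathbb Q_0$ and $\mathbb Q_1$ with $a_i=\varepsilon\iota_iY_i$. By Markov's inequality, $|a|^2\le2n\varepsilon^2/\delta$ with probability at least $1-\delta$.

These instances all have $\beta^{(2)}=-\beta^{(1)}$ and $\sigma_1=\sigma_2$. Changing the sign of the responses in group 2 makes this submodel equivalent to a single regression with $2n$ observations. Theorems 1 and 2 therefore also hold for the one-sample test of $\beta=0$ with unknown noise level, with separation $\beta^T\Sigma\beta/\operatorname{var}(Y)$.

### 4.2. Differential expression

In problems D and M, pair the first-half observations within each group, and let the $U_i$ be their differences divided by $\sqrt2$. Pair the second-half observations across the groups and put $Z=X^{(1)}-X^{(2)}$. Then $\Gamma=2\Sigma$, equation (2) holds, and $Z$ is symmetric under $H_0$.

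For the lower bound, take zero means and covariance $\Sigma_0$ under $H_0$. Under $H_A$, take means $\pm\varepsilon u/2$, with covariance $\Sigma_u$ in problem D and $\Sigma_0$ in problem M. Since $\Sigma_u^{-1}u=u$, the required sparsity holds and $\Delta=\varepsilon$ in both cases. The alternatives give $\mathbb Q_1$ and $\mathbb Q_2$ respectively, with $a_i=\varepsilon\iota_i/2$ and $|a|^2=n\varepsilon^2/2$.

### 4.3. Completion of the lower bounds

Put $\delta=(1-2\alpha)/5$. Choose $d=\lceil C(n\vee S)^2/S\rceil$ in problems R and D, and $d=\lceil C(n\vee S)\rceil$ in problem M. Set
$$\varepsilon^2=c\min\{1,\ s^{1/2}p^{1/4}/n,\ p/(n\sqrt d)\}.$$
For large $C$ and small $c$, the covariance matrix satisfies condition (1) with prior probability at least $1-\delta$ under each hypothesis. By Proposition 4, the two mixtures of the full data are within $2\delta$ in total variation.

A test with level $\alpha$ and power $1-\alpha$ would reject with probability at most $\alpha+\delta$ under the null mixture, and at least $1-\alpha-\delta$ under the alternative mixture. This would give $1-2\alpha\le4\delta$, a contradiction. Hence $\varepsilon_*\ge\varepsilon$.

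The same argument with part (iii) of Proposition 4 gives $\varepsilon_*^2\ge c\min(1,\sqrt p/n)$. The larger of these two bounds is at least $c\min(1,\rho/n)$, which proves Theorem 1.

Under the additional assumption of Theorem 2 we have $\rho_1\le2s^{1/2}p^{1/4}\le2n$, so $\min(1,\rho/n)\ge\rho_1/(2n)$. Its lower bound follows from Theorem 1 with $\kappa=2$. ∎

## 5. Discussion

For $s\ge\sqrt p$, a condition that makes sparse estimation as easy as it is for independent variables does not do the same for testing. Sparsity still helps, in two ways. It forces some coordinates of the mean contrast to be large, which the statistic of order 4 detects. It also makes the family of alternatives small enough for the power of a quadratic test to be estimated at all of them simultaneously, from the covariates alone. Neither use requires the relevant variables to be selected, so no beta-min condition arises.

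Our results assume Gaussian covariates with a common covariance matrix, and equal group sizes. Two further questions remain open.

First, without condition (1), the bounds need not match when $n<p^{3/4}\log^{1/2}(ep/s)$. The statistic of order 4 has no evident analogue for arbitrary $\Sigma$.

Second, Algorithm 1 requires $s$ and searches over all $s$-sparse directions. By contrast, the tests of Propositions 1 and 2 do not use $s$, and they run in polynomial time if $V/T^2$ is used as the $p$-value. They are optimal throughout problem M, and in problems R and D whenever $n\le C_0S$, $n\le p^{3/4}$ or $n\ge p$. We do not know whether the optimal rate in the remaining range can be attained in polynomial time.

## Appendix A: Proofs of Lemmas 1–3

We use two standard results.

First, for $k\ge l$, the singular values of a $k\times l$ standard normal matrix lie in $\sqrt k\pm(\sqrt l+x)$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). There are at most $e^{2S}$ supports of size $\min(2s,p)$. Whiten on each support and take $x=3\sqrt S$. For any $\Sigma$, any $\delta>0$ and a sample of size $k\ge C_\delta S$, this gives, with probability $1-o(1)$,
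$$|v^T(\hat\Sigma-\Sigma)v|\le\delta\,v^T\Sigma v\quad\text{for all }2s\text{-sparse }v. \tag{15}$$

Second, consider $k$ centred Gaussian vectors with covariance $A$, where $\|A\|\le1$. For $x\ge1$, with probability at least $1-e^{-x}$, their sample covariance satisfies
$$\|\hat A-A\|\le C(\sqrt z+z),\qquad z=\{\operatorname{tr}(A)+x\}/k \tag{16}$$
(Koltchinskii and Lounici, 2017).

*Proof of Lemma 1.* Put $G=\Sigma+\lambda B^{-1}$ with $\lambda=C_1b/k$. The matrix $A=G^{-1/2}\Sigma G^{-1/2}$ has norm at most 1 and trace at most $b/\lambda=k/C_1$. For large $C_1$ and $x=ck$, inequality (16) gives $\Sigma-\hat\Sigma\preceq G/2$. Hence
$$\Sigma\preceq2\hat\Sigma+\lambda B^{-1}\preceq(2\vee\lambda)W^{-1},$$
which is the first claim. The second follows from $\|W\|_\Sigma^2\le\|\Sigma^{1/2}W\Sigma^{1/2}\|\operatorname{tr}(W\Sigma)$ and $W\preceq B$. ∎

*Proof of Lemma 2.* Fix $u$ such that $v=\Sigma^{1/2}u$ is a unit vector. Put $A=\Sigma^{1/2}W\Sigma^{1/2}$ and $\gamma=v^TAv$. Decompose the whitened observations along $v$ and its orthogonal complement. This shows that $\Sigma^{-1/2}\hat\Sigma'u$ has the law of
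$$a'v+b'g',\qquad b'=\chi/k,\qquad a'=\chi^2/k-b'v^Tg',$$
where $\chi^2\sim\chi_k^2$ and $g'\sim N(0,I)$ are independent. The same holds independently for $\hat\Sigma''$, with $a''$, $b''$ and $g''$.

Let $x=5S$. By Gaussian and $\chi^2$ tail bounds, with probability at least $1-Ce^{-x}$,
$$|a'-1|\vee|a''-1|\le C\sqrt{x/k},\qquad b'\vee b''\le2/\sqrt k,$$
$$|v^TAg'|\vee|v^TAg''|\le\sqrt{2x\Lambda\gamma},\qquad|g'^TAg''|\le\sqrt{2x}\,(N+\Lambda\sqrt{2x}).$$
On this event, for large $k/S$,
$$|u^T\hat\Sigma'W\hat\Sigma''u-\gamma|\le C\Big\{\gamma\sqrt{\frac xk}+\sqrt{\frac{x\Lambda\gamma}k}+\frac{N\sqrt x+\Lambda x}k\Big\}\le\tfrac14Q(u),$$
where
$$Q(u)=u^T\Sigma W\Sigma u+C_1k^{-1}(N\sqrt S+\Lambda S)\,u^T\Sigma u$$
and $C_1$ is a large numerical constant. By homogeneity, the same probability bound holds for any fixed $u$.

We may assume that $W\ne0$, so that $Q^{1/2}$ is a Euclidean norm. On each support of size $s$, take a $\frac14$-net of its unit sphere with at most $9^s$ points. The supremum of the absolute value of a quadratic form on that sphere is at most twice its maximum on the net. There are at most $\binom ps9^s\le e^{4S}$ points in all, and a union bound completes the proof. ∎

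*Proof of Lemma 3.* Put $F=\|\Sigma\|_F^2$. Splitting a vector into $\lceil p/s\rceil$ blocks shows that $\|\Sigma\|\le2\kappa p/s$. If $p/s\le16$, the bound $F\le\|\Sigma\|\operatorname{tr}(\Sigma)\le2\kappa^2p^2/s$ suffices.

Otherwise let $q=\sqrt{s/p}$, and define $x$ by $\mathbb P\{|N(0,1)|>x\}=q$. Then $x^2\ge c\log(ep/s)$. If $F\le16\|\Sigma\|^2/q$, then
$$F\le64\kappa^2(p/s)^{5/2}\le Cp^2/S,$$
since $\sqrt{p/s}\,\log(ep/s)\le Cp/s\le Cs$. We may therefore suppose that $F>16\|\Sigma\|^2/q$.

Let $z\sim N(0,I)$, $g=\Sigma z$ and $w_j=\operatorname{var}(g_j)$, so that $\sum_jw_j=F$. Put $A=\{j:g_j^2>x^2w_j\}$ and $G=\sum_{j\in A}w_j$. The indicators of $j\in A$ are even functions of the $g_j$. Their Hermite expansions show that the covariance of two of them is at most $q\operatorname{corr}(g_j,g_l)^2$. Thus
$$\mathbb EG=qF,\qquad\operatorname{var}(G)\le q\|\Sigma^2\|_F^2\le q\|\Sigma\|^2F.$$
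Each of the events $G<qF/2$, $|A|>4qp$ and $z^T\Sigma z>4\kappa p$ has probability at most $\frac14$. Choose $z$ outside all three.

Let $A'$ consist of the $\min(s,|A|)$ indices in $A$ with the largest $w_j$. Then $\sum_{j\in A'}w_j\ge sF/(8p)$. Condition (1) and the Cauchy–Schwarz inequality give
$$\frac{x^2sF}{8p}\le|g_{A'}|^2\le\kappa\,z^T\Sigma z\le4\kappa^2p.$$
Hence $F\le Cp^2/S$. ∎

## Appendix B: Proof of Proposition 4

Let $R=u^Tu'$, where $u'$ is an independent copy of $u$. The size of the intersection of their supports is hypergeometric. Comparison with the binomial distribution (Hoeffding, 1963, Theorem 4) gives, for all real $x$,
$$\mathbb Ee^{xR}\le\Big[1+\frac sp\{\cosh(x/s)-1\}\Big]^s\le e^{\psi(x)},\qquad\psi(x)=\frac{s^2}p\{\cosh(x/s)-1\}. \tag{17}$$
We need the following refinement. Its leading factor may be large and must be kept exactly.

**Lemma 4.** *For every $\delta>0$ there is $c_\delta>0$ with the following property. If $s\ge\sqrt p$, $0\le\lambda\le c_\delta s^{1/2}p^{1/4}$, $0\le\tau\le c_\delta S$ and $\lambda^2\tau\le c_\delta p^2$, then*
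$$\mathbb E\exp(\lambda R+\tau R^2)\le(1+\delta)\exp\{\lambda^2/(2p)\}.$$

*Proof.* Take $c_\delta\le\frac18$, so that $\lambda\le s$. Let $g$ be standard normal and let $h>0$. Since $|R|\le1$, completing the square gives
$$e^{\tau R^2}\,\mathbb P(|g|\le h)\le\mathbb E_g\big[e^{\sqrt{2\tau}gR}\,\mathbf 1\{|g|\le\sqrt{2\tau}+h\}\big].$$
On the indicated event, $x=\sqrt{2\tau}g$ satisfies $|x|\le4\tau+h^2/4$. Since $\psi''(y)=\cosh(y/s)/p$, Taylor's theorem gives
$$\psi(\lambda+x)\le\psi(\lambda)+\psi'(\lambda)x+bg^2,\qquad b=e^{1+h^2/4}\,\frac\tau p\Big(\frac{ep}s\Big)^{1/2}\le2e^{1+h^2/4}c_\delta.$$
Apply inequality (17) and integrate over $g$. If $b<\frac12$, we obtain
$$\mathbb Ee^{\lambda R+\tau R^2}\le\frac{(1-2b)^{-1/2}}{\mathbb P(|g|\le h)}\exp\Big\{\psi(\lambda)+\frac{\tau\psi'(\lambda)^2}{1-2b}\Big\}.$$
Since $\lambda\le s$, we have $\psi(\lambda)\le\lambda^2/(2p)+\lambda^4/(s^2p)$ and $0\le\psi'(\lambda)\le2\lambda/p$. Choose $h$ large and then $c_\delta$ small. ∎

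In part (iii) of Proposition 4, the second moment of the likelihood ratio is $\mathbb Ee^{|a|^2R}$. By inequality (17) this is at most $\exp(|a|^4/p)$, which proves that part. We prove parts (i) and (ii) together. By continuity we may assume that $a\ne0$. Constants $C$ below are numerical.

*Step 1: integrating out the loadings.* Let $F$ be the $2n\times d$ standard normal matrix of factor scores, and put
$$H=\tfrac12(I+FF^T/d).$$
Under $\mathbb Q_1$ we can write
$$\mathbf X=au^T+(G+gu^T+FB^T\Pi/\sqrt d)/\sqrt2,$$
where $G$ and $g$ have independent standard normal entries. Under $\mathbb Q_2$, omit $gu^T$ and $\Pi$. Under $\mathbb Q_0$, omit $au^T$ as well.

Condition on $(F,u)$ and integrate over $B$. Express the columns of $\mathbf X$ in an orthonormal basis $(u,v_2,\dots,v_p)$. They are independent, and $\mathbf Xv_j\sim N(0,H)$ under all three distributions. The remaining column $\mathbf Xu$ is
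$$N(0,H)\text{ under }\mathbb Q_0,\qquad N(a,I)\text{ under }\mathbb Q_1,\qquad N(a,H)\text{ under }\mathbb Q_2.$$

*Step 2: absorbing the second moment of the signal.* In the two alternatives, replace $H$ by $H-aa^T/p$. This is positive definite, since $H\succeq I/2$ and $|a|^2/p\le c_\delta$. The mixtures change in total variation by at most the distance between the laws of $H$ and $H-aa^T/p$.

To bound this distance, rotate $a$ onto the first axis. Only the $(1,1)$ entry of the Wishart matrix $FF^T$ is then shifted, by $2d|a|^2/p$. Given all the other entries, this entry is a constant plus a $\chi_k^2$ variable with $k=d-2n+1\ge d/2$, by the Schur complement property of the Wishart distribution. The $\chi_k^2$ density is unimodal and bounded by $C/\sqrt k$. The distance is therefore at most
$$C\sqrt d\,|a|^2/p\le Cc_\delta.$$
By convexity, it now suffices to compare the null and the modified alternatives conditionally on $H$.

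*Step 3: separating the signal row.* By the singular value bound in Appendix A,
$$\|H-I\|\le\zeta:=C\sqrt{n/d}$$
with probability at least $1-2e^{-n}$. Fix such an $H$. Since $d\ge C_\delta n$, the number $\zeta$ is small.

Multiply $\mathbf X$ on the left by $H^{-1/2}$. The null then has IID standard normal entries. Write $H^{-1/2}a=\sqrt{p\eta}\,w$ with $|w|=1$, so that $\eta\le2|a|^2/p$. Under either alternative, the columns orthogonal to $u$ are $N(0,I-\eta ww^T)$. The column along $u$ has mean $\sqrt{p\eta}\,w$. Its covariance is $H^{-1}$ in part (i) and $I-\eta ww^T$ in part (ii).

In part (i), replace the covariance $H^{-1}$ of this single column by
$$I-\eta ww^T+E,\qquad E=(I-ww^T)(H^{-1}-I)(I-ww^T).$$
The matrix $H^{-1}-I-E$ has rank at most 2 and norm at most $4\zeta$. The change in covariance thus has Frobenius norm at most $6\zeta+\eta$. By Pinsker's inequality, it costs at most $C(\zeta+\eta)$ in total variation. In part (ii), put $E=0$.

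In both parts $Ew=0$ and $\|E\|\le2\zeta$. Moreover,
$$\tau:=\|E\|_F^2\le Cn^2/d,\qquad\tau\le CS/C_\delta. \tag{18}$$

Express the rows in an orthonormal eigenbasis of $E$ whose first vector is $w$, and let $e_2,\dots,e_{2n}$ be the other eigenvalues. Given $u$, the rows are now independent. The first is $N\{\sqrt{p\eta}\,u,(1-\eta)I\}$, and row $k\ge2$ is $N(0,I+e_kuu^T)$.

*Step 4: the second moment.* Let $\mathcal L_u$ be the density of this law with respect to the standard normal law. For univariate normal densities $\phi$,
$$\int\frac{\phi_{x,1-\eta}\,\phi_{x',1-\eta}}{\phi_{0,1}}=(1-\eta^2)^{-1/2}\exp\Big\{\frac{2xx'-\eta(x^2+x'^2)}{2(1-\eta^2)}\Big\}.$$
Apply this to each coordinate of the first row. Row $k\ge2$ contributes the factor $(1-e_k^2R^2)^{-1/2}\le\exp(e_k^2R^2)$. With $\lambda=p\eta/(1-\eta^2)$, we obtain
$$\mathbb E_0(\mathcal L_u\mathcal L_{u'})\le(1-\eta^2)^{-p/2}\exp(-\lambda\eta+\lambda R+\tau R^2).$$

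We have $\lambda\le4|a|^2$. Bounds (14) and (18) give $\lambda\le4c_\delta s^{1/2}p^{1/4}$ and $\lambda^2\tau/p^2\le Cc_\delta^2n^2/d^2$. Thus, for any prescribed $\delta'>0$, Lemma 4 applies when $c_\delta$ is small and $C_\delta$ is large. It yields
$$\mathbb E_0\{(\mathbb E_u\mathcal L_u)^2\}\le(1+\delta')\exp\Big[p\Big\{-\tfrac12\log(1-\eta^2)-\frac{\eta^2}{1-\eta^2}+\frac{\eta^2}{2(1-\eta^2)^2}\Big\}\Big].$$
The terms of order $\eta^2$ cancel, so the exponent is at most
$$Cp\eta^4\le C|a|^8/p^3\le Cc_\delta^4s^2/p^2\le Cc_\delta^4.$$
The $\chi^2$-divergence, and hence the total variation distance, is therefore as small as we wish. The errors in steps 2 and 3 are also as small as we wish for small $c_\delta$, large $C_\delta$ and large $p$. This proves the proposition. ∎
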